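\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\QX}{\mathsf{Q}^X}
\newcommand{\QY}{\mathsf{Q}^Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Sharp Limits of Coupling-Based Derivative Estimation\\ for Ising Dynamics with Weak Neural Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The unbiased estimator of Wang and Rhee for the derivative of a stationary mean runs coupled chains until they meet.
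We determine how far this approach can be pushed when their controlled Ising model on $N$ spins receives feedback from one linear layer with Gaussian weights and gain $\beta$.
For bounded biases, weak lattice interaction and small $\beta$, the chain mixes in $O(N\log N)$ steps.
Nevertheless, for $\ell=O(N)$, the best coupling of the $\ell$-step kernel has mean meeting time $\exp(\Theta(\beta^2N/\sqrt\ell+\beta^4N))$, up to a factor $O(N\log N)$.
One-step couplings therefore have polynomial cost only up to $\beta$ of order $(\log N/N)^{1/2}$.
An explicit skeleton coupling extends this range to $(\log N/N)^{1/4}$, and no coupling of a bounded number of sweeps goes further.
Without lattice interaction or biases, and for $(\log N/N)^{1/2}\ll\beta\ll1$, the exponent is asymptotic to $\beta^2N/\pi$ for the usual coupling and to $\beta^2N/(2\pi)$ for the best one-step coupling.
Finally, we replace the second chain by a reweighted tangent vector.
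This gives an unbiased derivative estimator that uses $O(N\log N)$ steps on average and, for the response of the magnetization per spin to a uniform field, has bounded variance.
\end{abstract}

\section{Introduction}
Let $X=\{X_t\}_{t\ge0}$ be a Markov chain with transition kernel $P(\theta)$ and invariant law $\pi_\theta$, and let $\gamma(\theta):=\pi_\theta f$.
We are concerned with the cost of estimating
\begin{equation}
\gamma'(\theta)=\frac{d}{d\theta}\,\pi_\theta f
\end{equation}
without bias.
Wang and Rhee \cite{WR} construct such an estimator from a density oracle and a coupling kernel, building on the debiasing methods of \cite{GR,JOA} and the Poisson equation estimator of \cite{DJLV}.
Their intended application is to kernels parametrized by neural networks, and their efficiency bounds depend on the meeting time of the coupling.
They gain efficiency by passing to a skeleton of the chain, but they continue to couple one step at a time.
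This leaves two questions.
How much can be gained by a better coupling kernel?
How much more can be gained by coupling the skeleton itself?

We answer both for a closed-loop version of their Ising control problem.
In their experiment, the field produced by the network depends only on the index of the site.
We let it also depend on the current configuration, as the policy does in their queueing experiment.
For this we use a single linear layer with Gaussian weights of variance $\beta^2/N$.
With symmetric weights and no other terms, the chain is the Glauber dynamics of the Sherrington--Kirkpatrick (SK) model.

Three lines of earlier work are relevant.
The first concerns the limits of Markovian couplings.
Kumar and Ramesh \cite{KR} proved that they can need exponential time on the rapidly mixing Jerrum--Sinclair chain.
Other obstructions appear in \cite{BK,BCS}, and \cite{HV} shows the value of looking ahead for colorings.
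The second concerns spin glasses.
The SK dynamics mixes rapidly at high temperature \cite{EKZ,AJKPV,SW}, while the failure of chains with common randomness to coalesce is known in physics as damage spreading \cite{DW,BCK}.
P\'eron and Budzynski \cite{PB} recently observed numerically that the SK meeting time under this coupling appears to be superpolynomial at every temperature they tested.
The third line avoids couplings.
Rapid mixing yields exact samples in polynomial expected time if an exponentially long computation is allowed on a rare event \cite{GLMP}.
For feedforward binary networks, \cite{SYF} propagates discrete Jacobians at the price of a bias, and \cite{Ni} combines pathwise and likelihood ratio derivatives for diffusions.

Our contribution has three parts, all for weak interactions.
First, we show that the exponent of the optimal meeting time for the $\ell$-step kernel, $\ell=O(N)$, has order
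\begin{equation}\label{eq:E}
\cE_\ell:=\frac{\beta^2N}{\sqrt\ell}+\beta^4N
\end{equation}
up to an additive $O(\log N)$.
The lower bound covers every coupling of that kernel, including those that update different sites in the two chains.
The upper bound is attained by a coupling that costs $O(\ell)$ updates per block on average.
In particular, for small fixed $\beta$ the meeting time is exponential in $N$, which confirms the observation of \cite{PB} in this range.
Second, for vanishing gain and no other terms, we compute the leading constant at $\ell=1$.
To exponential order, the best coupling kernel takes exactly the square root of the time taken by the kernel used in \cite{WR}.
Third, we show that the exponential cost belongs to the method and not to the estimation problem.
We give an unbiased estimator that uses no coupling and whose running time has geometric tails.

Section \ref{sec:prelim} describes the model and recalls the coupling estimator.
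Section \ref{sec:limits} states the bounds for couplings, and Section \ref{sec:tangent} develops the new estimator.
All proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Assumptions}
The state space is $\mathcal X=\{-1,1\}^N$ with $N\ge2$.
We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ for the operator norm, and $d$ for the Hamming distance.
The state $x^j$ is $x$ with spin $j$ reversed.
One transition of $P=P(\theta)$ picks a site $i$ uniformly and sets its spin to $\sigma\in\{-1,1\}$ with probability
\begin{equation}\label{eq:heat}
p_i(\sigma\mid x):=\frac{1+\sigma m_i(x)}2 .
\end{equation}
A sweep is $N$ transitions.
In our model,
\begin{equation}\label{eq:model}
m_i(x)=\tanh\varphi_i(x),\qquad \varphi(x)=b+Ax+\beta Wx .
\end{equation}
Here $b$ is the open-loop field, $A$ is the lattice interaction, and $\beta W$ is the feedback layer.
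The Ising experiment in \cite{WR} has this form with $\beta=0$.
Our \emph{running example} is $f(x)=N^{-1}\sum_ix_i$, with $\theta$ a common shift of all the $b_i$.

\begin{assumption}\label{as:weak}
We have $|b_i|\le1$ for all $i$ and $0<\beta\le1/20$.
The matrix $A$ has zero diagonal, and its absolute row and column sums are at most $\alpha\le1/20$.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $W$ has zero diagonal and $\|W\|\le3$.
Every $v\in\{-1,0,1\}^N$ with $k\ge1$ nonzero entries satisfies
\begin{equation}\label{eq:W}
\Big|\,|Wv|_1-\sqrt{2Nk/\pi}\,\Big|\le5k\sqrt{\log(eN/k)} .
\end{equation}
\end{assumption}

\begin{lemma}\label{lem:gauss}
Let $W$ have zero diagonal and $\mathcal N(0,1/N)$ entries elsewhere, either all independent or independent up to symmetry.
Then Assumption \ref{as:W} holds with probability tending to one as $N\to\infty$.
\end{lemma}
The proof is in Section \ref{pf:gauss}.
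From now on $W$ is fixed, and couplings may depend on it.

\subsection{Coupled skeleton chains}
An \emph{$\ell$-step coupling} is a process $\{(X_{j\ell},Y_{j\ell})\}_{j\ge0}$ in which, given the joint past, each coordinate moves according to $P^\ell$.
Its meeting time $\tau:=\inf\{j\ell:X_{j\ell}=Y_{j\ell}\}$ is counted in single transitions.
Define
\[
T_\ell:=\inf_{\text{$\ell$-step couplings}}\ \max_{x,y}\ \E_{x,y}\tau .
\]
The kernels allowed in \cite{WR} have $\ell=1$.
The one they use for the Ising model updates the same site in both chains and couples the two new spins maximally.
We call it the \emph{standard coupling} and write $T^{\rm std}$ for its worst-case mean meeting time.

\subsection{Unbiased derivative estimation by coupling}
Fix a reference state $z$, a multiple $L$ of $\ell$, and an $\ell$-step coupling that keeps the chains together once they meet.
Let $p'(x,y):=\partial_\theta\log P(x,y)$.
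For a path started at $x$, set
\begin{equation}\label{eq:H}
H(x):=\Big(\sum_{t=0}^{L-1}p'(X_t,X_{t+1})\Big)G_z^L(X_L),
\qquad
G^L_z(y):=\sum_{0\le j<\tau/L}\big(f(X'_{jL})-f(Y'_{jL})\big),
\end{equation}
where $(X',Y')$ is a fresh coupled pair started at $(y,z)$.
By Theorem 2 of \cite{WR}, the function $x\mapsto\E H(x)$ has stationary mean $\gamma'(\theta)$.
To remove the effect of the initial state, start $X$ and $Y$ at the same point, advance $X$ by $L$ steps, and then couple $X_{L+t}$ with $Y_t$.
If $\tau$ is the meeting time of this pair, the telescoping estimator of \cite{GR} is
\begin{equation}\label{eq:HC}
H_{\rm coup}:=H(Y_0)+\sum_{0\le j<\tau/L}\big(H(X_{(j+1)L})-H(Y_{jL})\big),
\end{equation}
with independent evaluations of $H$.
The estimators of \cite{WR} also reuse paths, discard a burn-in and average over time.
Each of them evaluates $G_z^L$ at least once.

\section{Efficiency Limits of Coupling Estimators}\label{sec:limits}
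\subsection{A skeleton coupling with shared feedback}\label{sec:shared}
If two chains differ at $k$ sites, their feedback fields differ by about $\beta\sqrt{k/N}$ at a typical site.
New disagreements then appear faster than old ones disappear, until $k$ is of order $\beta^2N$.
Our coupling first gives both chains the same feedback, and then corrects for this once per block.
Forcing two chains together and paying with a change of measure is familiar from asymptotic couplings; see \cite{HMS}.

From a pair $(x,y)$, an \emph{$X$-led step} picks $i$ uniformly and sets $h=\beta(Wx)_i$.
It then draws two maximally coupled spins with means
\begin{equation}\label{eq:led}
\tanh\big(b_i+(Ax)_i+h\big)\quad\text{and}\quad\tanh\big(b_i+(Ay)_i+h\big).
\end{equation}
A \emph{$Y$-led step} does the same with $h=\beta(Wy)_i$.
Put $k_1:=36\beta^2N$.
Consider $\ell$ steps, each standard if the current distance exceeds $k_1$ and $X$-led otherwise, and let $\QX$ be the law of the record of sites and spins.
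Define $\QY$ in the same way with $Y$-led steps.
The first chain has kernel $P$ under $\QX$, and the second chain has kernel $P$ under $\QY$.

The \emph{shared feedback coupling} draws two records from a maximal coupling of $\QX$ and $\QY$.
It moves $X$ according to the first record and $Y$ according to the second.
This is an $\ell$-step coupling, and it keeps equal states equal.
The probability of a record is an explicit product, so the usual rejection sampler for maximal couplings applies and draws at most two records on average; see \cite{JOA}.

\subsection{The order of the optimal exponent}
\begin{theorem}\label{thm:main}
For each $\kappa\ge1$ there are $\zeta,c,C>0$ with the following property.
Suppose that Assumptions \ref{as:weak} and \ref{as:W} hold, $\alpha,\beta\le\zeta$, and $1\le\ell\le\kappa N$.
\begin{enumerate}
\item[(i)] Every $\ell$-step coupling started at distance at least $2\zeta\beta^2N$ has $\E\tau\ge c\,e^{c\cE_\ell}$.
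\item[(ii)] The shared feedback coupling has $\E\tau\le\bar T_\ell:=CN\log N\,e^{C\cE_\ell}$ from every pair of states.
\end{enumerate}
In particular, $c\,e^{c\cE_\ell}\le T_\ell\le CN\log N\,e^{C\cE_\ell}$.
\end{theorem}
The proof occupies Sections \ref{pf:upper} and \ref{pf:lower}.
Thus a block of length $\ell$ divides the exponent by a factor of order $\sqrt\ell$ until $\ell$ reaches $\beta^{-4}$.
Longer blocks, up to $\kappa$ sweeps, change the exponent by at most a constant factor and an additive $O(\log N)$.

\begin{corollary}\label{cor:work}
In the setting of Theorem \ref{thm:main}, the following hold after adjusting the constants.
\begin{enumerate}
\item[(i)] Let $X$ have law $\pi_\theta$, or the law of the chain after $n\ge N$ steps from any initial law.
For every $\ell$-step coupling, lag $L$ and reference state $z$, the coupled run that defines $G_z^L(X)$ has expected length at least $c\,e^{c\cE_\ell}$.
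\item[(ii)] In the running example, take $L=\ell$ and use the shared feedback coupling.
From any initial law, $H_{\rm coup}$ is unbiased, has expected work at most $C\bar T_\ell^{\,2}$, and has second moment at most $C\bar T_\ell^{\,4}$.
\end{enumerate}
\end{corollary}
The proof is in Section \ref{pf:cor}.
Consider estimators of this type with a burn-in of at least one sweep.
With one-step couplings, polynomial work is attainable if and only if $\beta=O((\log N/N)^{1/2})$.
With blocks of up to $\kappa$ sweeps, it is attainable if and only if $\beta=O((\log N/N)^{1/4})$, and $\ell=N$ suffices.

\subsection{The best one-step coupling}
Within the class of couplings used in \cite{WR}, the possible gain can be computed exactly.

\begin{theorem}\label{thm:sharp}
Let $A=0$ and $b=0$, and let Assumption \ref{as:W} hold.
If $N\to\infty$ with $\beta\to0$ and $\beta^2N/\log N\to\infty$, then
\[
\log T^{\rm std}=(1+o(1))\frac{\beta^2N}{\pi},
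\qquad
\log T_1=(1+o(1))\frac{\beta^2N}{2\pi}.
\]
\end{theorem}
The proof is in Section \ref{pf:sharp}.
The coupling that attains the second exponent lets the two chains flip different sites at the same time, so that their distance moves in steps of two.
This preserves the drift of the distance to first order and doubles its variance.

\begin{remark}
We do not determine $T_\ell$ for fixed $\beta$ when $\ell/N\to\infty$.
Some restriction on $\ell$ is necessary, since a maximal coupling of $P^\ell$ meets quickly once $\ell$ exceeds the mixing time.
\end{remark}

\section{An Unbiased Derivative Estimator without Coupling}\label{sec:tangent}
\subsection{The tangent chain}
In this section, the functions $m_i:\mathcal X\to(-1,1)$ in \eqref{eq:heat} may come from any network, provided that $m_i$ is differentiable in $\theta$ and does not depend on $x_i$.
Define
\[
\partial_jF(x):=\tfrac12x_j\big(F(x)-F(x^j)\big),\qquad
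J_{ij}(x):=\partial_jm_i(x),\qquad
\chi_{ij}(x):=\frac{4J_{ij}(x)^2}{1-m_i(x)^2},
\]
and write $\nabla F=(\partial_jF)_j$.
We attach a vector $w\in\mathbb R^N$ to the state.
When the chain is at $x$ and sets spin $i$ to $\sigma$, the vector becomes
\begin{equation}\label{eq:tangent}
w_i'=\sum_jJ_{ij}(x)w_j,\qquad
w_j'=w_j\,\frac{p_i(\sigma\mid x^j)}{p_i(\sigma\mid x)}\quad(j\ne i).
\end{equation}
The updated coordinate follows a chain rule, as in infinitesimal perturbation analysis.
Every other coordinate receives its own likelihood ratio, which makes the discrete chain rule exact in expectation.

\begin{assumption}\label{as:tan}
There is $\delta\in(0,1]$ such that $\|J(x)\|^2+\max_j\sum_i\chi_{ij}(x)\le1-\delta$ for all $x$.
\end{assumption}
Put $n_*:=2N/\delta$ and $q:=1-1/n_*$.

\begin{lemma}\label{lem:tangent}
Under Assumption \ref{as:tan}, the process $(X_t,w_t)$ started at $(x,w)$ satisfies
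\begin{equation}\label{eq:inter}
\E\ip{w_t}{\nabla F(X_t)}=\ip{w}{\nabla P^tF(x)}
\quad\text{and}\quad
\E|w_t|^2\le q^{2t}|w|^2
\end{equation}
for every $F$ and $t$.
The total variation distance between $P^t(x,\cdot)$ and $\pi_\theta$ is at most $N^{3/2}q^t$.
For the model \eqref{eq:model}, Assumptions \ref{as:weak} and \ref{as:W} imply Assumption \ref{as:tan} with $\delta=1/2$.
\end{lemma}
The proof is in Section \ref{pf:tangent}.
Relation \eqref{eq:inter} is a gradient estimate in the spirit of Bakry and \'Emery \cite{BE}.
See \cite{CJ} for such intertwinings in birth--death chains, and \cite{SW} for an integrated Bakry--\'Emery argument in the SK model.
The form \eqref{eq:tangent} is useful here because it can be simulated.

\subsection{Derivative estimator with the tangent chain approach}
Let $s(x):=\partial_\theta m(x)$.
Each $n$ below is a fresh independent variable with $\Prob(n\ge t)=q^t$ for $t=0,1,\dots$.
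Run the tangent chain from $(x,s(x))$ and set
\begin{equation}\label{eq:Hhat}
\widehat H(x):=\frac1N\sum_{t=0}^{n}q^{-t}\ip{w_t}{\nabla f(X_t)} .
\end{equation}
This replaces \eqref{eq:H}, with the randomized truncation of \cite{RG} in place of a meeting time.

The outer coupling can be removed in the same way.
Fix any $x$ and run the tangent chain from $(x,(m(x)-x)/N)$.
Let $k:=\lceil n_*\log(2n_*)\rceil$, and let $j$ be an independent uniform site.
With three independent evaluations of $\widehat H$, define
\begin{equation}\label{eq:HT}
H_{\rm tan}:=\widehat H(X_k)+\frac{Nn_*}{2q^{n}}\,(w_{k+n})_j\,(X_{k+n})_j\Big(\widehat H(X_{k+n})-\widehat H(X_{k+n}^j)\Big).
\end{equation}

\begin{theorem}\label{thm:tangent}
Under Assumption \ref{as:tan}, $\E H_{\rm tan}=\gamma'(\theta)$ and
\[
\E H_{\rm tan}^2\le\frac{64}{\delta^2}\,\max_x|s(x)|^2\,\max_x|\nabla f(x)|^2 .
\]
The number of steps is $k$ plus four geometric variables, each of mean at most $n_*$.
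\end{theorem}
The proof is in Section \ref{pf:est}.
In general, a step needs $O(N)$ evaluations of the transition probabilities and of $f$.
In the running example it needs $O(N)$ operations, the same order as computing one field $\varphi_i(x)$.
There $|s|\le\sqrt N$ and $|\nabla f|=N^{-1/2}$.
So under Assumptions \ref{as:weak} and \ref{as:W}, the variance is at most $256$ and the expected number of steps is $O(N\log N)$.
For small $\alpha$ and small fixed $\beta$, every estimator covered by Corollary \ref{cor:work}(i) needs $e^{\Omega(N)}$ steps on the same problem.

\section{Proofs}\label{sec:proofs}
For a pair $(x,y)$, let $v=(x-y)/2$, let $D$ be the support of $v$, and let $k=d(x,y)$.
We write $K_t=d(X_t,Y_t)$, $a=1-1/N$ and $\nu=\alpha+3\beta$.
Note that $\|A+\beta W\|\le\nu$.
Let $B=\beta SW$, where $S$ is diagonal with entries $\sech^2b_i\in[0.41,1]$.

We record some estimates for the model \eqref{eq:model}.
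We have $\frac12(m(x)-m(y))=S'(A+\beta W)v$ for a diagonal matrix $S'$ with entries in $(0,1]$.
Since $\sech^2$ is $1$-Lipschitz, the diagonal of $S'-S$ has Euclidean norm at most $|\varphi(x)-b|+|\varphi(y)-b|\le2\nu\sqrt N$.
Hence
\begin{align}
\tfrac12|m(x)-m(y)|&\le\nu\sqrt k,\qquad\quad
\tfrac12|m(x)-m(y)|_1\le\alpha k+3\beta\sqrt{Nk},\label{eq:lip}\\
\big|\tfrac12(m(x)-m(y))-Bv\big|_1&\le\alpha k+6\nu\beta\sqrt{Nk}.\label{eq:lin}
\end{align}
As $3\beta\sqrt{Nk}\le k/4+9\beta^2N$, a standard step satisfies
\begin{equation}\label{eq:std}
\E K_1=k+\frac{\frac12|m(x)-m(y)|_1-k}N\le\Big(1-\frac1{2N}\Big)k+9\beta^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:gauss}}\label{pf:gauss}
\begin{proof}
In both cases $\|W\|\to2$ in probability; see \cite{DS}.
Fix $v$.
The mean of $|Wv|_1$ differs from $\sqrt{2Nk/\pi}$ by at most $k$.
As a function of the underlying standard Gaussian variables, $|Wv|_1$ is $\sqrt{2k}$-Lipschitz.
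By Gaussian concentration, it deviates from its mean by more than $4k\sqrt{\log(eN/k)}$ with probability at most $2(eN/k)^{-4k}$.
There are at most $(eN/k)^{2k}$ choices of $v$, and $(eN/k)^k\ge\max(N,e^k)$.
So \eqref{eq:W} fails for some $v$ with probability at most $2N^{-1}\sum_{k\ge1}e^{-k}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{pf:upper}
\begin{proof}
In a led step of either kind, the two new spins disagree with probability at most $|Av|_1/N\le\alpha k/N$.
Thus
\begin{equation}\label{eq:leddrift}
\E K_1\le\big(1-(1-\alpha)/N\big)k .
\end{equation}
Let $u_-\le u_+$ be the two arguments of $\tanh$ in \eqref{eq:led}.
Their order and their difference do not depend on $h$.
The three possible outcomes have probabilities
\[
\frac{1+\tanh u_-}2,\qquad\frac{1-\tanh u_+}2,\qquad\frac{\sinh(u_+-u_-)}{2\cosh u_+\cosh u_-}.
\]
Each either vanishes for all $h$ or has logarithmic derivative in $h$ at most $2$ in absolute value.
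Given the site $i$, the log-likelihood ratio between the two kinds of led step is therefore bounded by $\epsilon_i=4\beta|(Wv)_i|$.
Their total variation distance is at most $\epsilon_i$, so their symmetrized relative entropy is at most $2\epsilon_i^2$.
Averaging over $i$ gives
\begin{equation}\label{eq:ledKL}
\KL(\text{$X$-led step}\,\|\,\text{$Y$-led step})\le288\,\beta^2k/N .
\end{equation}

Run the dynamics that defines $\QX$ for $n$ steps, where $n$ is the first multiple of $\ell$ above $4N\log(4N)$.
By \eqref{eq:std}, \eqref{eq:leddrift} and the choice of $k_1$, each step contracts the expected distance by the factor $1-1/(4N)$.
Hence $K_n=0$ with probability at least $3/4$.
Let $\Lambda_j$ be the logarithm of $d\QX/d\QY$ for the $j$th block.
In the shared feedback coupling, the probability that the two records agree in every block and that $K_n=0$ equals
\begin{equation}\label{eq:success}
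\E_{\QX}\Big[\mathbf 1\{K_n=0\}\exp\Big(-\sum_j\Lambda_j^+\Big)\Big].
\end{equation}

For any two laws $Q_1,Q_2$ with $I=\KL(Q_1\|Q_2)$, the negative part of $\log(dQ_1/dQ_2)$ has $Q_1$-mean at most the total variation distance.
By Pinsker's inequality, the positive part has mean at most $I+\sqrt I$.

Condition on the history up to the first time that the distance is at most $k_1$.
All likelihood ratios equal one before this time.
The block boundaries cut the remaining time into pieces $r=0,1,\dots$ of length at most $\ell$, and piece $r$ begins at least $(r-1)^+\ell$ steps later.
By \eqref{eq:ledKL} and the contraction, the expected relative entropy of piece $r$ is at most $C\beta^4\ell\exp(-(r-1)^+\ell/(4N))$.
Jensen's inequality now gives
\[
\E_{\QX}\sum_j\Lambda_j^+\le C\big(\beta^4\ell+\beta^2\sqrt\ell\big)\Big(1+\frac N\ell\Big)\le C(\kappa+1)\cE_\ell .
\]
By Markov's inequality, \eqref{eq:success} is at least $\frac12\exp(-4C(\kappa+1)\cE_\ell)$.
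This holds from every pair, so repeating the argument every $n$ steps proves the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{pf:lower}
In this subsection $c$ and $C$ are absolute constants, and any other dependence is shown by a subscript.
We first need the mean and the fluctuations of linear statistics of $X_\ell$.
Both follow from one lemma, whose proof adapts Marton's transportation argument \cite{Ma}.
Define
\[
\mu(v):=a^\ell v+\frac\ell Na^{\ell-1}Bv .
\]

\begin{lemma}\label{lem:marton}
Let Assumptions \ref{as:weak} and \ref{as:W} hold with $\alpha,\beta\le\zeta\le1/20$.
Let $\widehat X$ be a random path of length $\ell$ from $x$, whose law has relative entropy $I<\infty$ with respect to that of the chain started at $x$.
Let $Y$ be the chain started at $y$.
Then
\begin{equation}\label{eq:marton}
\big|\tfrac12(\E\widehat X_\ell-\E Y_\ell)-\mu(v)\big|_1\le C\zeta^{-1}\sqrt{\ell I}+C\zeta\ell\,(k/N+\beta^2).
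\end{equation}
Moreover, if $u\in[-1,1]^N$ and $U=\frac12\ip u{X_\ell}$, then from every initial state and for all $r\ge0$,
\begin{equation}\label{eq:conc}
\Prob\big(|U-\E U|\ge C\zeta\beta^2\ell+r\big)\le2\exp(-c\zeta^2r^2/\ell).
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon_t$ be the expected total variation distance between $P(\widehat X_t,\cdot)$ and the law of $\widehat X_{t+1}$ given its past.
The chain rule and Pinsker's inequality give $\epsilon:=\sum_t\epsilon_t\le\sqrt{\ell I}$.
At each step, couple $\widehat X_{t+1}$ maximally with a variable $X'\sim P(\widehat X_t,\cdot)$, and couple $X'$ with $Y_{t+1}$ by a standard step.
Since $d(\widehat X_{t+1},X')\le2$, inequality \eqref{eq:std} yields
\[
\E\,d(\widehat X_t,Y_t)\le\bar K:=k+18\beta^2N+2\epsilon .
\]
We also have $\E\widehat X_{t+1}=a\E\widehat X_t+N^{-1}\E m(\widehat X_t)+2\xi_t$, where $|\xi_t|_1\le2\epsilon_t$.
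Put $\Xi_t=\sum_{r<t}a^{t-1-r}\xi_r$.
Then
\[
2\,\Xi_t=\E\widehat X_t-a^tx-\frac1N\sum_{r<t}a^{t-1-r}\E m(\widehat X_r),
\]
so the entries of $\Xi_t$ lie in $[-1,1]$.
As $|\Xi_t|_1\le2\epsilon$, it follows that $|\Xi_t|\le\sqrt{2\epsilon}$.

The vector $\Delta_t=\frac12\E(\widehat X_t-Y_t)$ satisfies
\begin{equation}\label{eq:duhamel}
\Delta_t=a^tv+\Xi_t+\frac1N\sum_{r<t}a^{t-1-r}\,\tfrac12\E\big[m(\widehat X_r)-m(Y_r)\big].
\end{equation}
The weights $a^{t-1-r}/N$ have sum at most $\min(1,\ell/N)$.
By \eqref{eq:lip}, $|\Delta_t-a^tv|\le\sqrt{2\epsilon}+\nu\sqrt{\bar K}$.
Combining this with \eqref{eq:lin} and $|Bw|_1\le3\beta\sqrt N|w|$, we get
\begin{align*}
\big|\tfrac12\E[m(\widehat X_r)-m(Y_r)]-a^rBv\big|_1
&\le\alpha\bar K+9\nu\beta\sqrt{N\bar K}+3\beta\sqrt{2N\epsilon}\\
&\le C\zeta(k+\beta^2N)+C\epsilon/\zeta .
\end{align*}
Substituting into \eqref{eq:duhamel} at $t=\ell$ proves \eqref{eq:marton}.

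For \eqref{eq:conc}, take $y=x$ and let $\widehat X$ be the chain conditioned on $\{U-\E U\ge r'\}$.
If this event has probability $p>0$, then $I=\log(1/p)$, and \eqref{eq:marton} gives $r'\le C\zeta^{-1}\sqrt{\ell\log(1/p)}+C\zeta\beta^2\ell$.
The same holds for $-u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We take $\zeta$ small, depending only on $\kappa$, and set
\[
k_0:=\zeta\beta^2N,\qquad\eta:=\sqrt\zeta\,\beta^2 .
\]
Let $\tau_0$ be the number of blocks until the distance first falls below $k_0$.
It suffices to bound $\E\tau_0$ from below.
The one-block estimates that follow hold for every coupling of $P^\ell(x,\cdot)$ and $P^\ell(y,\cdot)$, so they can be applied conditionally on the past.

We have $\sum_{i\in D}|(Wv)_i|\le3k$.
By \eqref{eq:W}, there is an absolute constant $\delta_0>0$ such that
\begin{equation}\label{eq:spread}
\sum_{i\notin D}|(Bv)_i|\ge0.28\,\beta\sqrt{Nk}\qquad\text{whenever }k\le\delta_0N .
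\end{equation}

\medskip\noindent\textbf{Step 1: new disagreements in a short block.}
Suppose that $\ell\le N/100$ and $k_0\le k\le4k_0$.
Then $\eta\le\beta\sqrt{k/N}\le2\eta$ and $k/N\le4\sqrt\zeta\,\eta$.
Let $Z$ be the number of sites outside $D$ where $X_\ell$ and $Y_\ell$ differ.
We claim that there is $\lambda\le1/4$, independent of $x$, $y$ and the coupling, such that
\begin{equation}\label{eq:claim}
\lambda\ge c_\zeta(\ell^{-1/2}+\beta^2)\qquad\text{and}\qquad\E e^{-2\lambda Z}\le e^{-\lambda\eta\ell/8}.
\end{equation}

Let $u_i=\sgn(Bv)_i$ for $i\notin D$ and $u_i=0$ for $i\in D$.
Put $U=\frac12\ip u{X_\ell-\E X_\ell}$ and $V=\frac12\ip u{Y_\ell-\E X_\ell}$, so that $\E U=0$ and $Z\ge|U-V|$.
The error in \eqref{eq:marton} with $I=0$ and the offset in \eqref{eq:conc} are both at most $C\sqrt\zeta\,\eta\ell$.
For small $\zeta$, \eqref{eq:spread} and $a^{\ell-1}\ge0.99$ therefore give
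\begin{equation}\label{eq:gap}
\eta\ell/4\le\E U-\E V\le7\eta\ell .
\end{equation}
By \eqref{eq:conc}, $\Prob(Z<\eta\ell/8)\le4\exp(-c_1\zeta^2\eta^2\ell)$ for an absolute constant $c_1\le1$.

First suppose that $c_1\zeta^2\eta^2\ell\ge8\log5$, and take $\lambda=c_1\zeta^2\eta$.
Then
\[
\E e^{-2\lambda Z}\le e^{-\lambda\eta\ell/4}+4e^{-\lambda\eta\ell}\le e^{-\lambda\eta\ell/8}.
\]
In this case $\eta\ge\ell^{-1/2}$, so \eqref{eq:claim} holds.

Otherwise $\eta\sqrt\ell\le C_\zeta$.
Here we must show that a coupling cannot place most of the gap \eqref{eq:gap} on a rare event where $Z$ is much larger than $\sqrt\ell$.
For $M\ge1$, let $\psi(t)=\sgn(t)(|t|-M\sqrt\ell)^+$.
By \eqref{eq:conc} and \eqref{eq:gap}, $\E U^4+\E V^4\le C_\zeta\ell^2$.
Since $|\psi(t)|\le t^2/(M\sqrt\ell)$,
\begin{equation}\label{eq:tail}
(\E\psi(U)^2)^{1/2}+(\E\psi(V)^2)^{1/2}\le C_\zeta\sqrt\ell/M .
\end{equation}

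The difference $\E\psi(U)-\E\psi(V)$ depends only on the marginal laws.
Let $Q_1$ be the law of $\ell$ consecutive $X$-led steps from $(x,y)$, and let $Q_2$ be the law of $\ell$ consecutive $Y$-led steps.
Then $U$ has its true law under $Q_1$, and $V$ has its true law under $Q_2$.
By \eqref{eq:leddrift} and the sentence before it, $Z$ has mean at most $\alpha k\ell/N\le4\sqrt\zeta\,\eta\ell$ under both laws.
By \eqref{eq:ledKL}, $\KL(Q_1\|Q_2)\le C\eta^2\ell$.

Let $F$ be the median of $\psi(U)$, $\psi(V)$ and $0$.
Then $F$ is within $Z$ of both $\psi(U)$ and $\psi(V)$, and $|F|\le\min(|\psi(U)|,|\psi(V)|)$.
The Cauchy--Schwarz inequality and the bound $\sum(\sqrt{Q_1}-\sqrt{Q_2})^2\le\KL(Q_1\|Q_2)$ give
\[
|\E_{Q_1}F-\E_{Q_2}F|\le\KL(Q_1\|Q_2)^{1/2}\big[(\E_{Q_1}F^2)^{1/2}+(\E_{Q_2}F^2)^{1/2}\big].
\]
Together with \eqref{eq:tail}, this shows that
\[
|\E\psi(U)-\E\psi(V)|\le8\sqrt\zeta\,\eta\ell+C_\zeta\eta\ell/M\le\eta\ell/8
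\]
if $\zeta$ is small and $M=M_\zeta$ is large.

The function $t-\psi(t)$ is $1$-Lipschitz and is bounded by $M\sqrt\ell$.
Under the original coupling, \eqref{eq:gap} therefore implies
\[
\E\min(Z,2M\sqrt\ell)\ge\E[U-\psi(U)]-\E[V-\psi(V)]\ge\eta\ell/8 .
\]
Take $\lambda=1/(4M\sqrt\ell)$.
Then $e^{-2\lambda Z}\le1-\lambda\min(Z,2M\sqrt\ell)$.
In this case $\ell^{-1/2}\ge c_\zeta\beta^2$, so \eqref{eq:claim} holds again.

\medskip\noindent\textbf{Step 2: the meeting time for short blocks.}
Keep $\ell\le N/100$, and let $k\ge k_0$ be arbitrary.
Let $D_X$ be the number of sites of $D$ at which $X_\ell$ differs from $x$, and define $D_Y$ likewise.
Then $K_\ell\ge k+Z-D_X-D_Y$.
Each of $D_X$ and $D_Y$ is stochastically dominated by a binomial variable with parameters $\ell$ and $k/N$.
Hence $\E e^{4\lambda D_X}$ and $\E e^{4\lambda D_Y}$ are at most $e^{8\lambda\ell k/N}$.
By H\"older's inequality,
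\[
\E e^{-\lambda K_\ell}\le e^{-\lambda k}\,(\E e^{-2\lambda Z})^{1/2}\,e^{4\lambda\ell k/N}.
\]
If $k\le4k_0$, then \eqref{eq:claim} and $k/N\le4\sqrt\zeta\,\eta$ bound this by $e^{-\lambda k}$.
If $k>4k_0$, it is at most $e^{-24\lambda k/25}\le e^{-2\lambda k_0}$.
So $e^{-\lambda K}$ increases in mean by at most $e^{-2\lambda k_0}$ per block before $\tau_0$.

Suppose that the initial distance is at least $2k_0$ and that $\E\tau_0<\infty$.
Optional stopping gives $e^{-\lambda k_0}\le(1+\E\tau_0)e^{-2\lambda k_0}$.
Since $\tau_0\ge1$, we obtain $\E\tau_0\ge\frac12e^{\lambda k_0}$, and $\lambda k_0\ge c_\zeta\cE_\ell$ by \eqref{eq:claim}.

\medskip\noindent\textbf{Step 3: long blocks.}
Suppose that $N/100<\ell\le\kappa N$, so that $a^\ell\ge4^{-\kappa}$.
For every $k$,
\[
|\mu(v)|_1\ge\ip v{\mu(v)}\ge a^\ell(1-6\kappa\beta)k\ge a^\ell k/2 .
\]
If $k\le\delta_0N$, then \eqref{eq:spread} also gives $|\mu(v)|_1\ge c_\kappa\beta\sqrt{Nk}$.
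If $k>\delta_0N$, then $k\ge\beta\sqrt{Nk}$ for small $\zeta$.
Thus for all $k\ge k_0$,
\[
|\mu(v)|_1\ge c_\kappa\big(k+\beta\sqrt{Nk}\big)\ge c_\kappa\sqrt\zeta\,(k+\beta^2N).
\]
Define $U$ and $V$ as before, now with $u=\sgn\mu(v)$.
For small $\zeta$, \eqref{eq:marton} gives $\E U-\E V\ge\frac12c_\kappa\sqrt\zeta\,\beta^2N$.
Both $k_0$ and the offset in \eqref{eq:conc} are at most $C\kappa\zeta\beta^2N$, which is a small fraction of this gap.
Since $K_\ell\ge U-V$, we conclude that $\Prob(K_\ell<k_0)\le4\exp(-c_{\kappa,\zeta}\beta^4N)$.
Therefore $\E\tau_0\ge\frac14\exp(c_{\kappa,\zeta}\beta^4N)$.
This suffices, because $\cE_\ell\le10\beta^2\sqrt N+\beta^4N\le25+2\beta^4N$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:work}}\label{pf:cor}
\begin{proof}
(i) For small $\zeta$, $|m(x)|_1\le(\tanh1+\nu)N\le0.8N$.
The recursion $\E X_{t+1}=a\E X_t+N^{-1}\E m(X_t)$ then gives $\E\,d(X_n,z)\ge(1-a^n)N/10\ge N/16$ for $n\ge N$.
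The same bound holds under $\pi_\theta$.
Hence $d(X,z)\ge N/32\ge2\zeta\beta^2N$ with probability at least $1/32$, and Theorem \ref{thm:main}(i) applies.

(ii) Unbiasedness follows from the telescoping sum \eqref{eq:HC}, because $\E\tau<\infty$ and $\E|H(x)|$ is bounded.
The Markov property and the uniform bound $\E\tau\le\bar T_\ell$ give $\E\tau^2\le2\bar T_\ell^{\,2}$.
Since $|p'|\le2$ and $|f|\le1$, each evaluation of $H$ has second moment $O(\bar T_\ell^{\,2})$ and expected work $O(\bar T_\ell)$.
There are $1+2\tau/\ell$ evaluations.
Conditioning on the outer chains and applying Minkowski's inequality gives the stated bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}
\begin{proof}
Put $k_*=2\beta^2N/\pi$ and fix $\varepsilon\in(0,1/4)$.
All $o(1)$ terms are for fixed $\varepsilon$ and are uniform in $x$ and $y$.
The chain flips spin $i$ with probability $r_i(x)/N$, where $r_i(x)=(1-x_im_i(x))/2$.
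Define
\[
R_+^X=\sum_{i\notin D}(r_i(x)-r_i(y))^+,\qquad R_-^X=\sum_{i\in D}r_i(x).
\]
Define $R_\pm^Y$ by exchanging $x$ and $y$, and put $R_\pm=R_\pm^X+R_\pm^Y$.
By \eqref{eq:lip}, $\sum_{i\in D}|m_i(x)-m_i(y)|\le6\beta k$.
With \eqref{eq:W} and \eqref{eq:lin}, this gives
\begin{equation}\label{eq:rates}
R_+=(1+o(1))\sqrt{kk_*},\qquad R_-=(1+o(1))k\qquad(1\le k\le k_1).
\end{equation}
A standard step raises the distance by one with probability $R_+/N$ and lowers it by one with probability $(1+o(1))R_-/N$.

Given a nonincreasing function $\rho:\mathbb Z\to[1,\infty)$ that is eventually $1$, define
\[
\Phi(0)=0,\qquad\Phi(j+1)-\Phi(j)=\Phi_j',\qquad\Phi'_0=1,\qquad\Phi'_j=\Phi'_{j-1}/\rho(j).
\]
Then $\Phi$ is increasing and concave, with final slope $\Phi'_\infty=\prod_{j\ge1}\rho(j)^{-1}$.
For $n\in\{1,2\}$,
\begin{equation}\label{eq:ratio}
\rho(k+n-1)^n\le\frac{\Phi(k)-\Phi(k-n)}{\Phi(k+n)-\Phi(k)}\le\rho(k-n+1)^n .
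\end{equation}
Set
\[
\mathcal D_n:=\frac{R_+\,[\Phi(k+n)-\Phi(k)]-R_-\,[\Phi(k)-\Phi(k-n)]}{nN}.
\]
The drift of $\Phi(K)$ under a standard step is $\mathcal D_1$, up to a factor $1+o(1)$ in $R_-$.
We use $n=1$ for $T^{\rm std}$ and $n=2$ for $T_1$.
The exponent to be proved is $k_*/(2n)$.

\medskip\noindent\textbf{Lower bounds.}
Take any coupling of one step.
Let $e_X=-1$ if $X$ flips a site of $D$, let $e_X=1$ if $X$ flips a site outside $D$ that $Y$ does not flip, and let $e_X=0$ otherwise.
Define $e_Y$ likewise.
Then $K_1\ge k+e_X+e_Y$, and
\[
\Prob(e_X=1)+\Prob(e_Y=1)\ge R_+/N,\qquad\Prob(e_X=-1)+\Prob(e_Y=-1)=R_-/N .
\]
By monotonicity and concavity, $\Phi(K_1)\ge\frac12\Phi(k+2e_X)+\frac12\Phi(k+2e_Y)$.
So the drift of $\Phi(K)$ is at least $\mathcal D_2$ under every coupling.

Choose
\[
\rho(j)^{2n}=\max\Big\{1,\ \frac{(1-\varepsilon)k_*}{\max(j,\varepsilon k_*)}\Big\}.
\]
For large $N$, \eqref{eq:rates} and \eqref{eq:ratio} show that the drift is nonnegative when $1\le k\le(1-\varepsilon/2)k_*$.
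For larger $k$ it is at least $-2\Phi'_\infty$.
Optional stopping gives $\E\tau\ge1/(2\Phi'_\infty)$ from any two distinct states.
A Riemann sum gives $\log(1/\Phi'_\infty)=(1-2\varepsilon+o(1))k_*/(2n)$.
Letting $\varepsilon\to0$ proves both lower bounds.

\medskip\noindent\textbf{Balanced states.}
Call $x$ \emph{balanced} if $|\ip u{Wx}|$ and $|\ip x{Wu}|$ are at most $7\sqrt{\beta N}\,|u|$ for every $u\in\{-1,0,1\}^N$ with at most $2k_*$ nonzero entries.
Let $t_0=\lceil N(2+\log(1/\beta))\rceil$.
We claim that, from every initial state,
\begin{equation}\label{eq:balanced}
\Prob(X_t\text{ is not balanced})\le e^{-c\beta N}\qquad(t\ge t_0).
\end{equation}
By the Markov property it suffices to take $t=t_0$.
There are $e^{o(\beta N)}$ vectors $u$.
By Hoeffding's inequality, a uniform configuration satisfies all the bounds with $1$ in place of $7$, except with probability $e^{-c\beta N}$.

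Consider first the dynamics with $m\equiv0$.
Its state at time $t_0$ agrees with a uniform configuration at every site that has been updated.
A union bound shows that fewer than $\beta N$ sites have not been updated, except with probability $e^{-\beta N}$.
Changing these sites changes each inner product by at most $6\sqrt{\beta N}|u|$.
This proves \eqref{eq:balanced} for $m\equiv0$.
The likelihood ratio of the true dynamics with respect to this one has second moment at most $(1+9\beta^2)^{t_0}=e^{o(\beta N)}$.
The claim follows from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{The paired step.}
Suppose that $x$ is balanced and $\varepsilon k_*\le k\le2k_*$.
By \eqref{eq:lip} and \eqref{eq:lin},
\[
|R_+^X-R_+^Y|\le\beta|\ip x{Wv}|+o(k)=o(k),\qquad
|R_-^X-R_-^Y|\le\beta\sum_{i\in D}|(Wx)_i|+o(k)=o(k).
\]
We couple one step as follows.
Both chains flip a site $i\notin D$ with probability $\min(r_i(x),r_i(y))/N$.
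With probability $\min(R_+^X,R_+^Y)/N$, each chain makes one of its remaining flips outside $D$; these are necessarily at different sites.
With probability $\min(R_-^X,R_-^Y)/N$, each chain flips a site of $D$.
In these last two cases the sites are drawn independently, in proportion to the corresponding rates.
All flips that are still unassigned occur alone, and otherwise both chains stay put.
The probabilities assigned to flips add up to $\frac12+o(1)$, so this is a valid coupling.

Two paired sites in $D$ coincide with conditional probability $O(1/k)$.
Thus the distance changes by $\pm2$ with probability $(1+o(1))R_\pm/(2N)$, and by $\pm1$ with probability $o(k/N)$.
The drift of $\Phi(K)$ is therefore at most $\mathcal D_2$, up to factors $1+o(1)$ in $R_\pm$.

\medskip\noindent\textbf{Upper bounds.}
For $n=1$ use standard steps throughout.
For $n=2$ use the paired step where it has been defined, and standard steps elsewhere.
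Choose
\[
\rho(j)=2\sqrt{k_*/\max(j,1)}\quad(j<\varepsilon k_*),\qquad
\rho(j)^{2n}=\max\{1,(1+\varepsilon)k_*/j\}\quad(j\ge\varepsilon k_*).
\]
Then $\log(1/\Phi'_\infty)=(1+O(\varepsilon\log(1/\varepsilon))+o(1))k_*/(2n)$.

If $x$ is balanced and $k\ge1$, the drift of $\Phi(K)$ is at most $-c_\varepsilon\Phi'_\infty/N$ for some $c_\varepsilon\in(0,1)$.
For $k\le k_1$, this holds because \eqref{eq:rates} and \eqref{eq:ratio} bound the upward term by $(1+\varepsilon)^{-1/2}+o(1)$ times the downward term.
For $k>k_1$, it follows from \eqref{eq:std}, since $\Phi$ is linear there.
If $x$ is not balanced, the drift is at most $1$.
By \eqref{eq:balanced}, for $t\ge t_0$,
\[
\E[\Phi(K_{t+1})-\Phi(K_t)]\le-\frac{c_\varepsilon\Phi'_\infty}N\,\Prob(\tau>t)+2e^{-c\beta N}.
\]
Sum this over $t_1=\lceil4N^2/(c_\varepsilon\Phi'_\infty)\rceil$ steps.
We have $0\le\Phi(K_t)\le N$ and $\log t_1=o(\beta N)$.
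Hence $\Prob(\tau>t_0+t_1)\le1/2$ from every pair, and so $\E\tau\le2(t_0+t_1)$.
As $\log N=o(k_*)$, letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tangent}}\label{pf:tangent}
\begin{proof}
Let $x^{i\to\sigma}$ be $x$ with spin $i$ set to $\sigma$, and let $P_iF(x)=\sum_\sigma p_i(\sigma\mid x)F(x^{i\to\sigma})$.
Neither $P_iF$ nor $\partial_iF$ depends on $x_i$, and $J_{ii}=0$.
For $j\ne i$, the product rule $\partial_j(F_1F_2)(x)=F_1(x^j)\partial_jF_2(x)+F_2(x)\partial_jF_1(x)$ gives
\[
\partial_jP_iF(x)=\sum_\sigma p_i(\sigma\mid x^j)\,\partial_jF(x^{i\to\sigma})+J_{ij}(x)\,\partial_iF(x).
\]
Multiply by $w_j$, sum over $j\ne i$, and average over $i$.
This proves the identity in \eqref{eq:inter} for $t=1$, and the Markov property extends it to all $t$.

Next, $\sum_\sigma p_i(\sigma\mid x^j)^2/p_i(\sigma\mid x)=1+\chi_{ij}(x)$.
Therefore
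\[
\E|w'|^2=\frac1N\sum_i\Big[(Jw)_i^2+\sum_{j\ne i}w_j^2(1+\chi_{ij})\Big]\le\Big(1-\frac\delta N\Big)|w|^2\le q^2|w|^2 .
\]
If $0\le F\le1$, then $|\nabla F|\le\sqrt N/2$, so \eqref{eq:inter} gives $|\partial_jP^tF|\le q^t\sqrt N/2$.
Hence $P^tF$ has oscillation at most $N^{3/2}q^t$, which is the total variation bound.

Finally, let $\Gamma=A+\beta W$, so that $\|\Gamma\|\le\nu\le1/5$.
The entry $J_{ij}$ is $\Gamma_{ij}$ times the average of $\sech^2$ over an interval of length $2|\Gamma_{ij}|$ with endpoint $\varphi_i(x)$.
Thus $|J_{ij}-\Gamma_{ij}\sech^2\varphi_i|\le\Gamma_{ij}^2$.
The matrix $(\Gamma_{ij}^2)$ has row and column sums at most $\nu^2$, so $\|J\|\le\nu+\nu^2$.
Since $\log\sech^2$ is $2$-Lipschitz and $\sech^2\le1$, we also have $\chi_{ij}\le4e^{4\nu}\Gamma_{ij}^2$.
It remains to note that $(\nu+\nu^2)^2+4e^{4\nu}\nu^2<1/2$ for $\nu\le1/5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tangent}}\label{pf:est}
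\begin{proof}
Let $g=\sum_{t\ge0}(P^tf-\pi_\theta f)$, which solves Poisson's equation.
Differentiating $\pi_\theta P=\pi_\theta$ and applying the result to $g$ gives $\gamma'(\theta)=\pi_\theta h$, where
\[
h(x):=(\partial_\theta P)g(x)=\frac1N\ip{s(x)}{\nabla g(x)}.
\]
Put $\Lambda=\max|s|\max|\nabla f|$.
By \eqref{eq:inter}, the variable $\mathbf 1\{n\ge t\}q^{-t}\ip{w_t}{\nabla f(X_t)}$ has mean $\ip{s(x)}{\nabla P^tf(x)}$ and $L^2$ norm at most $q^{t/2}\Lambda$.
Summing over $t$ gives
\[
\E\widehat H(x)=h(x),\qquad(\E\widehat H(x)^2)^{1/2}\le\frac{2n_*\Lambda}N=\frac{4\Lambda}\delta=:\Lambda_1 .
\]

For the outer chain, $|w_0|^2\le4/N$ and $\Prob(n=r)=q^r/n_*$.
Averaging over the site $j$, the second term of \eqref{eq:HT} has second moment at most
\[
\sum_{r\ge0}\frac{q^r}{n_*}\cdot\frac{n_*^2}{q^{2r}}\cdot N\,\E|w_{k+r}|^2\,\Lambda_1^2\le4n_*^2q^{2k}\Lambda_1^2\le\Lambda_1^2 .
\]
Hence $\E H_{\rm tan}^2\le4\Lambda_1^2$, which is the stated bound.

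For every $F$ we have $(P-\mathrm{Id})F(x)=\ip{w_0}{\nabla F(x)}$.
By \eqref{eq:inter}, the mean of the second term of \eqref{eq:HT} is therefore
\[
\sum_{t\ge k}\E\ip{w_t}{\nabla h(X_t)}=\sum_{t\ge k}\big(P^{t+1}h(x)-P^th(x)\big)=\pi_\theta h-P^kh(x).
\]
The first term has mean $P^kh(x)$, so $\E H_{\rm tan}=\gamma'(\theta)$.
The outer chain takes $k+n$ steps, and each of the three evaluations of $\widehat H$ takes a geometric number of steps.
\end{proof}

\end{document}
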